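# Distributional Response: When does Non-Convex Langevin Dynamics Contract?

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin dynamics on a loss that is convex only at large distances is known to contract the Wasserstein distance $W_1$. For $W_p$ with $p>1$, existing results need extra hypotheses, such as a high temperature or a superlinear drift. It has been asked whether contraction must break down at low temperature. We show that it does not. Following an idea from distributional data attribution, we study the response of the *law* of the process instead of the response of a trajectory with a fixed seed. We prove contraction at every temperature and for every $p\in[1,\infty]$, at the rate given by reflection coupling and with dimension-free constants. The optimal rate is the same for all finite $p$. Without any convexity, we show that contraction in $W_1$ implies contraction in every $W_p$ with $p<\infty$, including for kinetic Langevin dynamics.

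## 1 Introduction

A Markov semigroup $(P_t)$ *contracts* $W_p$ if there are $C,\lambda>0$ such that

$$W_p(\mu P_t,\nu P_t)\le Ce^{-\lambda t}\,W_p(\mu,\nu)\qquad\text{for all }\mu,\nu\text{ and }t\ge0. \tag{1}$$

This is stronger than convergence to equilibrium. The right side is linear in the initial discrepancy, so small errors made along a run can be summed into a bound that is uniform in time.

**Beyond convexity.** For Langevin dynamics on a strongly convex loss, Eq. (1) follows by running two copies with the same noise. If the loss is convex only at large distances, Eberle's reflection coupling gives Eq. (1) for $p=1$ [2]. For $p>1$, that method gives a bound of order $|x-y|^{1/p}$ between nearby starting points, and linearity is lost [3]. Linear bounds are known for ultracontractive semigroups [4], which excludes Lipschitz drifts on $\mathbb R^d$, and at high temperature [5].

**The open problem.** Monmarché [6, Section 6] asks whether, given $p>1$ and a non-convex potential, contraction of $W_p$ fails at all sufficiently low temperatures. There is good reason to suspect so. Two runs with the same noise can fall on opposite sides of a saddle, and high moments are sensitive to such events.

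**Responses of distributions.** Mlodozeniec et al. [1] meet a similar obstacle in training data attribution. They observe that a small perturbation can send a fixed-seed run far away while hardly changing the distribution over runs. They therefore regard a response as a vector field that transports one distribution to another. We apply this idea to perturbations of the initial condition. The smallest such field can be controlled one set at a time, by comparing the probability that a set gains with the size of its boundary.

**Core contributions.** (1) We answer the question of [6] in the negative. Under large-distance convexity, Eq. (1) holds at every temperature and even for $p=\infty$ (Theorem 1). (2) In the same setting, the optimal rate does not depend on $p<\infty$ (Theorem 2). (3) For a broad class of Markov kernels, we prove that contraction in $W_1$ and contraction in $W_p$, $p<\infty$, are equivalent (Theorem 3).

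## 2 Background

**Langevin dynamics.** Let $b:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz, let $\tau>0$, and let $P_t$ be the semigroup of

$$\mathrm d\theta_t=b(\theta_t)\,\mathrm dt+\sqrt{2\tau}\,\mathrm dB_t. \tag{2}$$

The main example is $b=-\nabla\mathcal L$, but our theorems do not need a gradient structure.

**Contraction coefficients.** For a Markov kernel $P$, put

$$\kappa_p(P):=\sup_{x\ne y}\frac{W_p(\delta_xP,\delta_yP)}{|x-y|}.$$

Gluing couplings gives $W_p(\mu P,\nu P)\le\kappa_p(P)W_p(\mu,\nu)$. The coefficient is nondecreasing in $p$ and submultiplicative in $P$. The *optimal rate* is $\lambda_p:=-\lim_{t\to\infty}t^{-1}\log\kappa_p(P_t)$.

**Gaussian notation.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $Q(a):=\Phi(-a)$, $I:=\varphi\circ\Phi^{-1}$ and $\bar q:=\min(q,1-q)$. The function $I$ is concave, and for $a\ge0$ and $q\in(0,1)$,

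$$\max(a,\tfrac34)\,Q(a)\le\varphi(a)\le(1+a)\,Q(a),\qquad \tfrac34\bar q\le I(q)\le2\bar q\log(e/\bar q). \tag{3}$$

For a Borel set $A$, let $A^r:=\{x:\operatorname{dist}(x,A)\le r\}$ and $\mu^+(A):=\liminf_{r\downarrow0}(\mu(A^r)-\mu(A))/r$. We write $|\nabla f|$ for the local Lipschitz constant of $f$.

**Classical tools.** We use the following facts, in which $f$ ranges over bounded Lipschitz functions.

**F1** (Borell [7]). Let $\Psi$ be a measurable function of the Brownian path such that $|\Psi(B+\int_0^\cdot h)-\Psi(B)|\le R+D\|h\|_{L^2}$ for all $B$ and $h$. Then its law $\mu$ satisfies $\mu(A^{R+r})\ge\Phi(\Phi^{-1}(\mu(A))+r/D)$ for $r\ge0$.

**F2** (Strassen [8]). If $\nu(A)\le\mu(A^r)$ for all closed $A$, then $W_\infty(\mu,\nu)\le r$.

**F3** (Kuwada [9]). Let $1<p<\infty$ have conjugate exponent $p'$. If $Pf$ is Lipschitz and $|\nabla Pf|\le\kappa\,(P|\nabla f|^{p'})^{1/p'}$ for all $f$, then $\kappa_p(P)\le\kappa$.

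**F4** (Coarea and Cheeger inequalities [10]). We have $\int\mu^+(\{f>t\})\,\mathrm dt\le\int|\nabla f|\,\mathrm d\mu$. If $\mu^+(A)\ge c\min(\mu(A),1-\mu(A))$ for all $A$, then $\operatorname{Var}_\mu f\le4c^{-2}\int|\nabla f|^2\,\mathrm d\mu$.

## 3 Distributional Response

Move the initial point $x$ in a direction $v$. The *fixed-seed response* is $J_tv$, where $J_t:=\partial\theta_t/\partial x$. In the spirit of [1], call a vector field $\boldsymbol r$ a *distributional response* if

$$\partial_vP_tf(x)=\mathbb E[\nabla f(\theta_t)\cdot\boldsymbol r(\theta_t)]$$

for all test functions $f$. One choice is $\mathbb E[J_tv\mid\theta_t]$. There may be much smaller ones, since we can add any field whose flow preserves the law of $\theta_t$.

The constraint is that the probability gained by a set must enter through its boundary. This suggests measuring two things separately: how fast probabilities change, and how large boundaries are.

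**Definition 1. (Smoothing and isoperimetry).** A kernel $P$ is *$S$-smoothing* if, for all measurable $f:\mathbb R^d\to[0,1]$ and all $x,y$,

$$Pf(y)\le\Phi\big(\Phi^{-1}(Pf(x))+S|x-y|\big).$$

A probability measure $\mu$ is *$D$-isoperimetric* if $\mu(A^r)\ge\Phi(\Phi^{-1}(\mu(A))+r/D)$ for all $A$ and $r>0$.

Smoothing implies $|\nabla Pf|\le S\,I(Pf)$, and it persists when $P$ is followed by another kernel. Isoperimetry is equivalent to $\mu^+(A)\ge I(\mu(A))/D$ for all $A$. One direction follows by differentiating. For the other, the monotone function $r\mapsto\Phi^{-1}(\mu(A^r))$ has derivative at least $1/D$ almost everywhere while it is finite.

**Lemma 1. (Cuts control transport).** Let $P$ be $S$-smoothing.

(a) If every $\delta_xP$ is $D$-isoperimetric, then $\kappa_\infty(P)\le SD$.

(b) Suppose that $|\nabla P1_A|(x)\le h(\mu(A))\,\mu^+(A)$ whenever $\mu=\delta_xP$ and $0<\mu(A)<1$. Then $\kappa_p(P)\le\|h\|_{L^p(0,1)}$ for $1<p<\infty$.

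**Would a fixed seed suffice?** It would not, because one saddle defeats it.

**Proposition 1. (Fixed-seed responses blow up).** Let $b=-\nabla\mathcal L$, where $\mathcal L\in C^2$ has Hessian bounded below. Suppose that at some critical point the Hessian has exactly one negative eigenvalue $-a$, counted with multiplicity. Then for every $p>1$ and all small enough $\tau$,

$$\sup_x\mathbb E\|J_t\|^p\ge e^{(p-1)at/2}\qquad\text{for all }t\ge0.$$

## 4 When does Langevin dynamics contract?

We use Lemma 1 in two ways. The first starts from the geometry of the drift, and the second from contraction in $W_1$ alone. Section A contains the complete proofs.

### 4.1 Perspective 1: convexity at large distances gives contraction in $W_\infty$

Fix $L\ge m>0$ and $R>0$, and assume the following.

**A1.** $\langle b(x)-b(y),x-y\rangle\le L|x-y|^2$ for all $x,y$.

**A2.** $\langle b(x)-b(y),x-y\rangle\le-m|x-y|^2$ whenever $|x-y|\ge R$.

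**Theorem 1. (Contraction at every temperature).** Under A1–A2, Eq. (1) holds for every $\tau>0$ and every $p\in[1,\infty]$, with

$$\lambda=\min\Big(\frac m2,\frac{4\tau}{R^2}\Big)e^{-LR^2/(8\tau)},\qquad C=C_0\,\frac Lm\,e^{3LR^2/\tau},$$

where $C_0$ is a universal constant.

*Proof sketch.* The function $\Phi^{-1}(P_tf)$ solves a nonlinear equation. We add the same drift to both particles of a reflection coupling, which leaves the estimate on their distance intact and gives the nonlinear term a favourable sign. Hence the smoothing constant of $P_t$ decays exponentially. Separately, A2 gives isoperimetry at scales above $R$, and the most recent noise extends it to all scales. Lemma 1(a) concludes. ■

**Commentary on Theorem 1.** The case $p=\infty$ says that the endpoints of two runs can be coupled to lie within $Ce^{-\lambda t}|x-y|$ *with probability one*. This holds even when the fixed-seed response has exponentially growing moments. The exponent $LR^2/(8\tau)$ in the rate is already sharp for $p=1$, by the double-well example in [2].

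**Assumptions.** A1–A2 are the usual hypotheses for contraction in $W_1$. They hold for every $C^2$ loss that is strongly convex outside a compact set. They also allow non-convexity arbitrarily far from the origin.

**Theorem 2. (One optimal rate).** Under A1–A2, $\lambda_p=\lambda_1$ for every $p\in[1,\infty)$.

*Proof sketch.* Contraction in $W_1$ bounds $|\nabla P_t1_A|$ uniformly over $A$. Reserving a long final stretch of the run gains a factor almost proportional to the probability of $A$, at an arbitrarily small cost in the rate. We then apply Lemma 1(b). ■

### 4.2 Perspective 2: contraction in $W_1$ improves itself

We now drop convexity and consider a Markov kernel $P$ on $\mathbb R^d$. Assume the following for some $K\ge1$.

**B1.** $\kappa_\infty(P)\le K$.

**B2.** $P$ is $K$-smoothing.

**B3.** Every $\delta_xP$ has a density and is $K$-isoperimetric.

**Theorem 3. (From $W_1$ to $W_p$).** Suppose that B1–B3 hold and that $\kappa_1(P^n)\le C_1e^{-\lambda n}$ for all $n\ge0$, with $\lambda>0$. Then for $1<p<\infty$ and $0<s<1/p$,

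$$\kappa_p(P^n)\le Ce^{-s\lambda n},$$

where $C$ depends only on $K,C_1,\lambda,p,s$.

*Proof sketch.* We decompose the variance of an indicator over the steps of the chain. Recent steps are controlled by the boundary of the set, and early steps by contraction in $W_1$. This gives Cheeger's inequality up to a logarithmic factor, which Lemma 1(b) tolerates for finite $p$. ■

**Commentary on Theorem 3.** B1–B3 concern a single step, and $K$ may be large. For Eq. (2) they follow from A1 alone (Lemma A.1). Thus, under A1, $\lambda_1>0$ implies $\lambda_1/p\le\lambda_p\le\lambda_1$.

**Key takeaways from Section 4.** For a loss whose Hessian is bounded below, whether Langevin dynamics contracts $W_p$ does not depend on $p<\infty$. If the loss is also strongly convex at large distances, it contracts every $W_p$ at every temperature.

## 5 Distributional Response in Practice

**The influence of one example.** Linearity lets us pass from perturbations of the initial condition to perturbations of the drift.

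**Corollary 1.** Assume A1–A2. Let $P'_t$ correspond to a locally Lipschitz drift $b'$ with $|b'-b|\le\varepsilon$. Then $W_\infty(\mu P_t,\mu P'_t)\le C\varepsilon/\lambda$ for all $\mu$ and $t$, with the constants of Theorem 1.

*Proof.* Put $\eta=t/n$ and $\mu_j=\mu P'_{j\eta}P_{t-j\eta}$. By A1, running the two dynamics from the same point with the same noise for time $\eta$ separates them by at most $\varepsilon(e^{L\eta}-1)/L$. Theorem 1 gives

$$W_\infty(\mu_j,\mu_{j+1})\le Ce^{-\lambda(t-(j+1)\eta)}\,\varepsilon(e^{L\eta}-1)/L.$$

Sum over $j$ and let $n\to\infty$. ■

For example, take $\mathcal L=\frac1N\sum_n\ell_n+\frac\gamma2|\theta|^2$, where $|\nabla\ell_n|\le G$, $\nabla^2\ell_n\succeq-L$ and $0<\gamma\le2L$. Then A1–A2 hold with $m=\gamma/2$ and $R=4G/\gamma$. Dropping the term $\ell_k/N$ changes the drift by at most $G/N$. So the Wasserstein influence of [1], for any Lipschitz measurement, is $O(1/N)$ uniformly in the training time.

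**Momentum and discretisation.** If $\nabla\mathcal L$ is Lipschitz, B1–B3 also hold for an Euler step of Eq. (2), and for the time-one kernel of kinetic Langevin dynamics (Section A.5). Every exponential contraction in $W_1$ for these processes, such as those in [11], therefore yields one in each $W_p$ with $p<\infty$.

## 6 Conclusion

The low-temperature obstruction to Wasserstein contraction comes from fixing the seed, and it disappears when we transport the law directly. We have not determined whether $\lambda_\infty=\lambda_1$ under A1–A2, or whether Theorem 3 extends to $p=\infty$.

## A Proofs

Rescaling space by $\sqrt\tau$ preserves $L$ and $m$ and replaces $R$ by $R/\sqrt\tau$. We therefore take $\tau=1$, except in Section A.6.

### A.1 Proof of Lemma 1: Cuts control transport

(a) For every $A$, smoothing and then isoperimetry give

$$P(y,A)\le\Phi\big(\Phi^{-1}(P(x,A))+S|x-y|\big)\le P\big(x,A^{SD|x-y|}\big).$$

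Now apply F2.

(b) Let $f$ be bounded and Lipschitz. Put $\mu=\delta_xP$, $A_t=\{f>t\}$ and $q(t)=\mu(A_t)$. Let $E$ be the set of $t$ with $0<q(t)<1$ and $\mu(f=t)=0$.

By smoothing, the functions $P1_{A_t}$ are uniformly Lipschitz, and they are constant when $q(t)\in\{0,1\}$. The layer-cake formula and the reverse Fatou lemma give

$$|\nabla Pf|(x)\le\int_Eh(q(t))\,\mu^+(A_t)\,\mathrm dt.$$

Applying F4 to truncations of $f$ shows that the measure $\mu^+(A_t)\,\mathrm dt$ is dominated by the image of $|\nabla f|\,\mu$ under $f$. Hence

$$|\nabla Pf|(x)\le\int_{\{f\in E\}}h(q(f))\,|\nabla f|\,\mathrm d\mu .$$

On $\{f\in E\}$, the law of $q(f)$ is dominated by Lebesgue measure on $(0,1)$. Hölder's inequality and F3 finish the proof. ■

### A.2 Proof of Theorem 1: Contraction at every temperature

We begin with three estimates that come from perturbing the noise.

**Lemma A.1.** Under A1, $\kappa_\infty(P_t)\le e^{Lt}$, and:

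(a) $P_{1/L}$ is $\sqrt{2L}$-smoothing.

(b) $\delta_xP_t$ is $(3/\sqrt L)$-isoperimetric for $t\le1/L$.

(c) If A2 also holds, every $\nu=\delta_xP_t$ satisfies $\nu(A^{R+r})\ge\Phi(\Phi^{-1}(\nu(A))+\sqrt m\,r)$.

*Proof.* By A1, Eq. (2) has a global solution for every continuous driving path. Using the same path from two starting points gives the bound on $\kappa_\infty$.

(a) Let $X$ solve Eq. (2) from $x$. Let $Y$ start from $y$ and be driven by $B+\int_0^\cdot h$. Here $h=\sqrt2L|x-y|\,(X-Y)/|X-Y|$ until the processes meet, and $h=0$ afterwards. Before they meet,

$$|X-Y|'\le L|X-Y|-2L|x-y|,$$

so $X_{1/L}=Y_{1/L}$.

Append an independent coordinate to $B$, and a corresponding coordinate to $h$, so that $|h|=\sqrt2L|x-y|$ at all times. By Lévy's theorem, $N:=-\int_0^{1/L}h\cdot\mathrm dB$ is centred normal with standard deviation $a=\sqrt{2L}\,|x-y|$. Girsanov's theorem gives

$$P_{1/L}f(y)=\mathbb E\big[e^{N-a^2/2}f(X_{1/L})\big].$$

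Among $[0,1]$-valued variables with mean $q=P_{1/L}f(x)$, this expectation is largest for the indicator of $\{N\ge-a\Phi^{-1}(q)\}$. Its value is then $\Phi(\Phi^{-1}(q)+a)$.

(b, c) Let $\rho_t$ be the distance between the solutions from $x$ driven by $B$ and by $B+\int_0^\cdot h$. By A1, $\rho'\le L\rho+\sqrt2|h|$. Thus, for $t\le1/L$,

$$\rho_t\le\sqrt{(e^{2Lt}-1)/L}\;\|h\|_{L^2}\le3\|h\|_{L^2}/\sqrt L.$$

By A2, $(\rho-R)_+'\le-m(\rho-R)_++\sqrt2|h|$ almost everywhere. Thus $\rho_t\le R+\|h\|_{L^2}/\sqrt m$ for all $t$. Both claims follow from F1. ■

Next we show that the smoothing constant decays. Let $\lambda$ be as in Theorem 1.

**Lemma A.2.** Under A1–A2, for $t\ge1/L$ the kernel $P_t$ is $S_t$-smoothing, where

$$S_t=2\sqrt{2L}\,e^{LR^2/8}e^{-\lambda(t-1/L)}.$$

*Proof.* Let $u_0$ be bounded and Lipschitz, and put $u(t,\cdot)=\Phi^{-1}(P_t\Phi(u_0))$. We claim that

$$\operatorname{Lip}u(T,\cdot)\le2e^{LR^2/8}e^{-\lambda T}\operatorname{Lip}u_0. \tag{4}$$

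The lemma follows by applying Eq. (4) to truncations of $\Phi^{-1}(P_{1/L}f)$ and passing to the limit. By Lemma A.1(a), that function is $\sqrt{2L}$-Lipschitz unless $P_{1/L}f$ is identically $0$ or $1$, and these cases are trivial.

The function $P_t\Phi(u_0)$ stays in a compact subset of $(0,1)$, and $\kappa_\infty(P_t)\le e^{Lt}$. So $u$ and $\nabla u$ are bounded for $t\le T$. By interior parabolic regularity, $u$ is $C^{1,2}$ for $t>0$. Since $\Phi''(u)=-u\,\Phi'(u)$,

$$\partial_tu=\Delta u+b\cdot\nabla u-u|\nabla u|^2. \tag{5}$$

Start from $x\ne y$ and run the following system until time $T\wedge\sigma$, where $\sigma$ is the meeting time:

$$\mathrm dX=(b(X)+c)\,\mathrm ds+\sqrt2\,\mathrm dB,\qquad \mathrm dY=(b(Y)+c)\,\mathrm ds+\sqrt2\,(\mathrm{Id}-2nn^\top)\,\mathrm dB .$$

Here $n=(X-Y)/|X-Y|$ and, with $u$ evaluated at time $T-s$,

$$c=-u(Y)\big(\nabla u(X)+\nabla u(Y)\big).$$

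The drift $c$ is bounded, and it is locally Lipschitz in $(X,Y)$ for $s<T$. The system is therefore well posed, and it does not explode by A1.

Put $Z_s=u(X_s)-u(Y_s)$. By Itô's formula and Eq. (5), its drift is

$$u(X)|\nabla u(X)|^2-u(Y)|\nabla u(Y)|^2+c\cdot\big(\nabla u(X)-\nabla u(Y)\big)=Z\,|\nabla u(X)|^2.$$

Hence $Z_s\exp(-\int_0^s|\nabla u(X)|^2)$, stopped at $\sigma$, is a bounded martingale. It vanishes at $\sigma$. With $\rho=|X-Y|$, we obtain

$$u(T,x)-u(T,y)\le\mathbb E\,(Z_{T\wedge\sigma})_+\le\operatorname{Lip}(u_0)\;\mathbb E\,\rho_{T\wedge\sigma}. \tag{6}$$

The common drift cancels in $X-Y$. So, for a scalar Brownian motion $W$,

$$\mathrm d\rho=\langle n,b(X)-b(Y)\rangle\,\mathrm ds+2\sqrt2\,\mathrm dW .$$

The remaining calculation is a variant of the one in [2]. Put $R_1=\max(R,\sqrt{8/m})$ and $\psi(r)=e^{-L(r\wedge R)^2/8}$, so that $\lambda=4\psi(R)/R_1^2$. Define

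$$\omega(r)=\int_0^r\psi(v)\Big(1-\frac{(v\wedge R_1)^2}{2R_1^2}\Big)\mathrm dv .$$

Then $\psi(R)r/2\le\omega(r)\le r$ and $\omega'$ is Lipschitz. The drift of $\omega(\rho)$ is $4\omega''+\langle n,b(X)-b(Y)\rangle\omega'$. By A1–A2, it is at most $-4\psi(\rho)\rho/R_1^2$ when $\rho<R_1$, and at most $-m\psi(R)\rho/2$ when $\rho>R_1$. Both bounds are at most $-\lambda\rho\le-\lambda\omega(\rho)$.

Since $\omega(0)=0$, it follows that $\mathbb E\,\omega(\rho_{T\wedge\sigma})\le e^{-\lambda T}\omega(|x-y|)$. Together with Eq. (6), this proves Eq. (4). ■

To remove the offset $R$ in Lemma A.1(c), we need a one-dimensional estimate.

**Lemma A.3.** Let $\alpha\ge0$ and $\beta\ge1$. Let $G:\mathbb R\to\mathbb R$ be nondecreasing, with $G(z+h)-G(z)\le\alpha+\beta h$ for $h\ge0$. If $\xi$ is standard normal and $q=\mathbb E\,\Phi(G(\xi))$, then

$$\mathbb E\,\varphi(G(\xi))\ge\frac{\varphi(\alpha+1)}{45\beta^2(\alpha+1)}\,I(q).$$

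*Proof.* Replacing $G(z)$ by $-G(-z)$ if necessary, assume $q\le1/2$. Define $a>0$ by $Q(a)=q/2$. Concavity and Eq. (3) give $I(q)\le2\varphi(a)\le(1+a)q$.

*Case 1: $a\ge8\beta(\alpha+1)$.* Put $t=a/(8\beta)\ge\alpha+1$ and $h=t/\beta$. We claim that $G(a)\le-t$. Otherwise $G>-2t-\alpha$ on $[a-h,\infty)$. Using $Q(a-h)\ge e^{ah-h^2/2}Q(a)$ and $Q(v)\ge\varphi(v+1)$ for $v\ge0$, we would get

$$q\ge Q(a-h)\,Q(2t+\alpha)\ge\frac{q}{2\sqrt{2\pi}}\,e^{8t^2-t^2/2-9t^2/2}\ge\frac{e^3q}{2\sqrt{2\pi}}>q.$$

This proves the claim. By Eq. (3), $\varphi(G)\ge t\,\Phi(G)$ on $(-\infty,a]$. Therefore

$$\mathbb E\,\varphi(G(\xi))\ge t\,(q-Q(a))=\frac{aq}{16\beta}\ge\frac{I(q)}{32\beta},$$

which is stronger than required.

*Case 2: $a<8\beta(\alpha+1)$.* Now $I(q)\le9\beta(\alpha+1)q$, so it suffices to prove $\mathbb E\,\varphi(G(\xi))\ge\varphi(\alpha+1)\,q/(5\beta)$.

If $G(a)\le0$, Eq. (3) gives the lower bound $\frac34(q-Q(a))=\frac38q$. If $G(-a)\ge0$, it gives $\frac34(1-q-Q(a))\ge\frac38q$. Either is enough.

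Otherwise $G$ changes sign at some $z_0\in[-a,a]$, and $|G(z)|\le\alpha+1$ for $|z-z_0|<1/\beta$. On the half of this interval facing the origin, $|z|\le\max(a,1)$. There $\varphi(z)\ge e^{-1/2}\varphi(a)\ge q/5$, and integrating over that half gives the bound. ■

**Lemma A.4.** Under A1–A2, every $\delta_xP_t$ is $D_*$-isoperimetric, where $D_*=C'L^{-1/2}(L/m)e^{2LR^2}$ and $C'$ is universal.

*Proof.* Lemma A.1(b) covers $t\le1/L$. For larger $t$, write $\mu=\delta_xP_t=\nu P_{1/L}$ with $\nu=\delta_xP_{t-1/L}$. Let $0<\mu(A)<1$ and $u=\Phi^{-1}(P_{1/L}1_A)$. By Lemma A.1(a), $u$ is finite and $\sqrt{2L}$-Lipschitz. By Lemma A.1(b) and Fatou's lemma,

$$\mu(A)=\int\Phi(u)\,\mathrm d\nu,\qquad\mu^+(A)\ge\frac{\sqrt L}{3}\int\varphi(u)\,\mathrm d\nu.$$

Let $G(z)=\inf\{v:\nu(u\le v)\ge\Phi(z)\}$, so that $G(\xi)$ has the law of $u$ under $\nu$. Applying Lemma A.1(c) to the set $\{u\le G(z)\}$ gives

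$$G(z+h)\le G(z)+\sqrt{2L}\,R+\sqrt{2L/m}\;h .$$

Apply Lemma A.3 with $\alpha=\sqrt{2L}\,R$ and $\beta=\sqrt{2L/m}$. The ratio $(\alpha+1)/\varphi(\alpha+1)$ is at most a universal multiple of $e^{\alpha^2}$, which gives the stated $D_*$. ■

*Proof of Theorem 1.* For $t\ge1/L$, Lemmas 1(a), A.2 and A.4 give $\kappa_\infty(P_t)\le S_tD_*$. For $t\le1/L$ we have $\kappa_\infty(P_t)\le e$. Since $\lambda\le L/2$, both bounds are at most $C_0(L/m)e^{3LR^2}e^{-\lambda t}$. Finally, $\kappa_p\le\kappa_\infty$. ■

### A.3 Proof of Theorem 2: One optimal rate

We have $\lambda_p\le\lambda_1$ by monotonicity, and $\lambda_1>0$ by Theorem 1. Fix $p>1$, $0<\lambda'<\lambda_1$, $0<\delta<1/p$ and $0<\varepsilon<1$. By Lemma A.2, we can fix $s\ge1/L$ such that

$$\delta/(S_sD_*)^2\ge4/\varepsilon .$$

Below, $t\ge s+1/L$, and constants do not depend on $t$, $x$ or the sets involved. Put $\nu=\delta_xP_{t-s}$ and $\mu=\nu P_s$.

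For any set $E$, the function $P_{1/L}1_E$ is $\sqrt{2L}$-Lipschitz. Hence $|\nabla P_{t-s}1_E|\le Ce^{-\lambda't}$. Smoothing also gives $|\nabla P_{t-s}1_E|(x)\le\sqrt{2L}\,I(\nu(E))\le C\nu(E)^{1/2}$. Taking a geometric mean,

$$|\nabla P_{t-s}1_E|(x)\le Ce^{-(1-\varepsilon)\lambda't}\,\nu(E)^{\varepsilon/2}. \tag{7}$$

Let $q=\mu(A)\in(0,1/2]$, and write $g=P_s1_A=\Phi(u)$ with $u$ being $S_s$-Lipschitz. A median $a$ of $u$ under $\nu$ satisfies $\Phi(a)\le2q$. For $z\ge0$, Hölder's inequality gives

$$\Phi(a+z)=\mathbb E\big[1_{\xi\le a}\,e^{-z\xi-z^2/2}\big]\le(2q)^{1-\delta}e^{z^2/(2\delta)}.$$

Lemma A.4 gives $\nu(u>a+z)\le\exp(-z^2/(2S_s^2D_*^2))$. Taking $z^2=2\delta\log v$, we find

$$\nu\big(g>(2q)^{1-\delta}v\big)\le v^{-4/\varepsilon}\qquad\text{for }v\ge1.$$

Now integrate Eq. (7) over the level sets of $g$. This yields

$$|\nabla P_t1_A|(x)\le Ce^{-(1-\varepsilon)\lambda't}\,\bar q^{\,1-\delta}.$$

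The same bound holds for $q>1/2$, by passing to the complement. Lemma A.4 gives $\mu^+(A)\ge3\bar q/(4D_*)$, so Lemma 1(b) applies with $h(q)=Ce^{-(1-\varepsilon)\lambda't}\,\bar q^{\,-\delta}$. This lies in $L^p(0,1)$, so $\lambda_p\ge(1-\varepsilon)\lambda'$. Let $\varepsilon\downarrow0$ and $\lambda'\uparrow\lambda_1$. ■

### A.4 Proof of Theorem 3: From $W_1$ to $W_p$

Constants here depend only on $K,C_1,\lambda,p,s$. Let $n\ge1$, $\mu=\delta_xP^n$, $q=\mu(A)\in(0,1)$ and $g_j=P^j1_A$. By B2 and contraction in $W_1$,

$$|\nabla g_j|\le\min\big(Ce^{-\lambda j},\,K\,I(g_j)\big)\qquad\text{for }j\ge1. \tag{8}$$

For $1\le j<n$, we claim that

$$P^{n-j}|\nabla g_j|(x)\le\min\big(K^j\mu^+(A),\,K\,I(q)\big). \tag{9}$$

The second bound follows from Eq. (8) and Jensen's inequality. For the first, B1 gives $g_j(y')\le P^j(y,A^r)$ whenever $|y'-y|\le K^{-j}r$. Hence $|\nabla g_j|(y)\le K^j(\delta_yP^j)^+(A)$ wherever $g_j$ is differentiable. This holds $\delta_xP^{n-j}$-almost everywhere, by Rademacher's theorem and B3. Fatou's lemma completes the claim.

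Next, decompose the variance of $1_A$:

$$q(1-q)=\sum_{j=0}^{n-1}P^{n-1-j}\big[P(g_j^2)-(Pg_j)^2\big](x).$$

For $j=0$ the bracket is $g_1(1-g_1)\le2I(g_1)$. By B3 and Fatou's lemma, this term is at most $2K\mu^+(A)$. For $j\ge1$, B3 and F4 bound the bracket by $8K^2P|\nabla g_j|^2$. Applying Eqs. (8) and (9) and splitting the sum at an integer $J\ge1$, we get

$$\bar q\le CK^J\mu^+(A)+Ce^{-\lambda J}I(q).$$

Put $\Lambda=\log(e/\bar q)$, so that $I(q)\le2\bar q\Lambda$. We may assume $C\ge1$. With $J=\lceil\lambda^{-1}\log(4C\Lambda)\rceil$, the last term is at most $\bar q/2$. Therefore

$$\mu^+(A)\ge c\,\bar q\,\Lambda^{-\vartheta},\qquad\vartheta=\lambda^{-1}\log K .$$

On the other hand, Eq. (8) gives $|\nabla P^n1_A|(x)\le Ce^{-s\lambda n}I(q)^{1-s}$. So Lemma 1(b) applies to $P^n$ with

$$h(q)=Ce^{-s\lambda n}\,\bar q^{\,-s}\,\big(\log(e/\bar q)\big)^{\vartheta+1}.$$

Since $sp<1$, its $L^p$ norm is at most $Ce^{-s\lambda n}$. ■

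### A.5 Checking B1–B3 for the examples

An Euler step has law $\mathcal N(x+\eta b(x),2\eta\,\mathrm{Id})$. Its mean is Lipschitz in $x$, so B1–B3 follow from the corresponding facts for Gaussian translates.

Kinetic Langevin dynamics is

$$\mathrm d\theta=v\,\mathrm dt,\qquad\mathrm dv=-(\gamma v+\nabla\mathcal L(\theta))\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB .$$

Grönwall's inequality gives B1 and, through F1, isoperimetry. A density exists by Girsanov's theorem, on comparing with the Gaussian process for $\mathcal L=0$.

For B2, let $z$ be the cubic polynomial for which $(z(0),z'(0))$ is the difference of the initial states and $z(1)=z'(1)=0$. Then $(\theta+z,v+z')$ solves the same equation driven by $B+\int_0^\cdot h$, where

$$\sqrt{2\gamma}\,h=z''+\gamma z'+\nabla\mathcal L(\theta+z)-\nabla\mathcal L(\theta).$$

This $h$ is adapted and bounded by a constant times the initial distance, and the two solutions agree at time $1$. The Girsanov argument of Lemma A.1(a) now applies. ■

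### A.6 Proof of Proposition 1: Fixed-seed responses blow up

Place the critical point at the origin and let $H$ be its Hessian. Fix $\varepsilon<a/4$, and take a ball around the origin on which $\|\nabla^2\mathcal L-H\|\le\varepsilon$.

Let $v_t$ be the image under $J_t$ of a unit eigenvector for $-a$. Split it into components $v_\parallel$ along that eigenvector and $v_\perp$ orthogonal to it. While $\theta_t$ stays in the ball,

$$|v_\parallel|'\ge a|v_\parallel|-\varepsilon|v|,\qquad|v_\perp|'\le\varepsilon|v|.$$

So the cone $|v_\perp|\le|v_\parallel|$ is invariant, and $\|J_t\|\ge e^{(a-2\varepsilon)t}$.

Minus the generator is conjugate to $-\tau\Delta+|\nabla\mathcal L|^2/(4\tau)-\Delta\mathcal L/2$. Test its Rayleigh quotient on $\chi(\cdot/\sqrt\tau)$, with $\chi\in C_c^\infty$. As $\tau\to0$, we obtain the Rayleigh quotient of $-\Delta+|Hy|^2/4-\operatorname{tr}H/2$, whose infimum is $a$. For small $\tau$, the principal Dirichlet eigenvalue on the ball is therefore at most $a+\varepsilon$.

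Started from a maximum of the principal eigenfunction of the generator, the process stays in the ball until time $t$ with probability at least $e^{-(a+\varepsilon)t}$. Thus $\mathbb E\|J_t\|^p\ge e^{(p(a-2\varepsilon)-a-\varepsilon)t}$. Take $\varepsilon$ small enough. ■

## B Related Work

**Wasserstein contraction.** The closest results are those of F.-Y. Wang [4] and Monmarché [5, 6]. Wang also works through gradient estimates, under ultracontractivity. Monmarché analyses the synchronous coupling, and also asks in [6] whether that coupling fails at low temperature. Proposition 1 confirms this in the presence of a saddle, by a classical exit-rate argument (see Kifer [12]). Under partial dissipativity, Huang, Kopfer, Monmarché and Ren [13] prove log-Sobolev inequalities and convergence to equilibrium, and Lu and Y. Wang [14] prove decaying bounds on Rényi divergences. Lemma A.2 is a Gaussian-profile counterpart of the latter.

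**Ingredients.** The Lipschitz bound on $\Phi^{-1}(P_tf)$ under a curvature condition goes back to Bakry and Ledoux [15]. Our proof of Lemma A.1(a) uses the coupling by change of measure of Arnaudon, Thalmaier and Wang [16]. Eq. (5) is central to van Handel's work on the Ehrhard inequality [17]. Adding a common control to a reflection coupling is a technique from Hamilton–Jacobi theory; see Conforti [18]. The passage from coarse concentration to isoperimetry in Lemma A.4 is in the tradition of E. Milman [19] and Ledoux [20].

**Data attribution.** The distinction between fixed-seed and distributional responses, and the notion of Wasserstein influence, come from [1]. That paper does not consider contraction.
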